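# The Price of Variation in Online Bandit Learning with Non-convex Losses against a Reactive Adversary

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang et al. (2015) studied bandit learning on the unit ball when each loss is a non-increasing Lipschitz link applied to the inner product with a unit target. They obtained $\widetilde O(\mathrm{poly}(d)T^{2/3})$ regret against an oblivious adversary whose targets have variation $V\le T^{1/3}$, and asked about adaptive adversaries and lower bounds. We address both questions for a *reactive* adversary, which picks the target after seeing the action, and for links whose signal parameter is of order $1/d$. We determine the minimax expected regret up to logarithmic factors for all $d\ge2$ and $1\le V\le T$. For $d\ge\log T$ it is $\min\{T,\sqrt{dT(d+V)}\}$. The original algorithm retains its $T^{2/3}$ guarantee against this adversary, and neither the exponent $2/3$ nor the threshold $T^{1/3}$ can be improved with polynomial dependence on $d$. If the link is unknown but fixed, the rate for $d\ge\log T$ drops to $T^{1/2}V^{1/4}+T^{1/3}V^{2/3}$, up to $\mathrm{poly}(d,\log T)$ factors. These lower bounds require the adversary to see the action.

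## Introduction

Non-convex losses such as the ramp loss are common in classification, but they are hard to optimize from bandit feedback. Zhang et al. (2015) identified a tractable family: losses $f_t(u_t^\top x)$ with a non-increasing link $f_t$ and unit targets $u_t$ of small variation
$$V_T=\sum_{t=1}^T\|u_t-\bar u_T\|^2,\qquad \bar u_T=\frac1T\sum_{t=1}^Tu_t .$$
Their bound has the form $\widetilde O(\mathrm{poly}(d)T^{2/3}+\sqrt{TV_T})$. They left open the extension to adaptive adversaries, the lower bound, and the conditions for Hannan consistency.

We study these questions when the target can respond to the action, as an instance can respond to a published classifier. Each round proceeds as follows.

- The adversary picks a link $f_t$ based on the past.
- The learner, who does not see $f_t$, draws an action $x_t\in\mathbb R^d$ with $\|x_t\|\le1$.
- The adversary sees $x_t$ and picks a unit vector $u_t$, subject to $V_T\le V$ almost surely.
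- The learner observes only $c_t\in[-1,1]$, whose conditional mean is $f_t(u_t^\top x_t)$.

Performance is measured by
$$\text{regret}=\sum_{t=1}^Tf_t(u_t^\top x_t)-\min_{\|x\|\le1}\sum_{t=1}^Tf_t(u_t^\top x).$$
The link must be chosen before the action. Otherwise $f_t(z)=(u^\top x_t-z)/2$ erases all feedback, even for a constant target $u$.

The table summarizes the rates up to $\mathrm{poly}(d,\log T)$ factors. It assumes $d\ge\log T$, a known budget $1\le V\le T$, and links with signal parameter at least $1/(4d)$, as defined below.

| Adversary | Regret | At $V=T^{1/3}$ |
|---|---|---|
| does not see $x_t$ | at most $\sqrt T+V$ | $T^{1/2}$ |
| sees $x_t$, fixed link | $T^{1/2}V^{1/4}+T^{1/3}V^{2/3}$, tight | $T^{7/12}$ |
| sees $x_t$, changing links | $\sqrt{TV}$, tight | $T^{2/3}$ |

The first row follows easily from the curvature of the ball and is included only for comparison. The other two rows are our contribution. For changing links we also find the rate in every dimension. In high dimension, we show that the original algorithm pays an essentially optimal price for not knowing $V$.

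The idea behind the $\sqrt{TV}$ lower bound is as follows. We construct links that are flat where the learner plays, except in rounds that are expensive for it on average. A learner with regret $R$ then has only about $R$ informative rounds. The adversary spends its budget on those rounds alone, moving the target by $\sqrt{V/R}$ in each. The resulting uncertainty costs about $TV/R$, so $R\gtrsim\sqrt{TV}$.

## Related Work

### Bandits with Ridge Losses

Rusmevichientong and Tsitsiklis (2010) showed that on the ball, separate exploration and exploitation already achieve the optimal $d\sqrt T$ rate for stochastic linear bandits. We use their curvature argument. Lattimore (2021) treats changing convex links with a fixed direction. Rajaraman et al. (2023) treat a known non-linear link with a fixed target. Unknown links have been studied in stochastic contextual models (Kang et al. 2025; Dey, Bhore, and Ghosh 2026). None of these works lets the target move. Our constructions borrow the standard device of a dip hidden in a small spherical cap (Dong, Yang, and Ma 2021).

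### Bandits with Strong Corruption

Adversaries that see the action are standard in the corruption literature. If $S$ is the total absolute corruption, the optimal regret for linear bandits is $\widetilde\Theta(d\sqrt T+dS)$ (Bogunovic et al. 2021; He et al. 2022). There are extensions to adversarial losses (Yang et al. 2020; Liu et al. 2024), generalized linear models (Kim, Lee, and Yun 2026), and convex losses (Cheng, Hatano, and Takimoto 2026). Kang, Hsieh, and Lee (2023) give tight bounds for Lipschitz bandits. For an unknown budget, they and He et al. (2022) show that corruption comparable to the uncorrupted regret can force linear regret.

A variation budget implies $S\le\sqrt{2TV}$, so these results give $\widetilde O(d\sqrt{TV})$ for a linear link. Their lower bounds do not transfer through this inequality. Indeed, Theorem 3 improves on $\sqrt{TV}$ for every fixed link in our class, including the linear one.

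## Minimax Regret against a Reactive Adversary

We give the algorithms first and the guarantees afterwards.

Throughout, $d,T\ge2$, $k=d-1$ and $\ell=1+\log T$. The letters $c,C$ denote positive absolute constants. Links belong to the class $\mathcal F$ of non-increasing, 1-Lipschitz functions $f:[-1,1]\to[-1,1]$ with
$$\gamma(f):=-\mathrm E[f(z)z]\ge\frac1{4d},$$
where $z$ is a coordinate of a uniform unit vector. This is the signal parameter of Zhang et al. (2015), and it never exceeds $1/d$. The class contains $-z$, $-\tanh z$ and the ramp loss.

For $1\le V\le T$, define
$$\rho=\max\Big\{(V/T)^{\frac1{2d}},\,V^{-\frac1{d+1}}\Big\},\qquad \Psi=\min\Big\{T,\ d\sqrt T+\rho\sqrt{dTV}\Big\},$$
$$\Upsilon=\max\big\{T^{1/2}V^{1/4},\,T^{1/3}V^{2/3}\big\}.$$

### The Algorithms

To *explore* is to play a uniform unit vector $v_t$. The estimate $\hat u$ is the normalization of $w=-\sum c_tv_t$, summed over the exploration rounds. If $w=0$, it is any unit vector. The algorithm of Zhang et al. (2015) explores with probability $\eta$ and otherwise plays the current $\hat u$.

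Both of our algorithms refine this estimate. They use large absolute constants $C_0,C_1$ and stop when the horizon is reached. The first uses randomized elimination with an enlarged threshold, in the spirit of Liu et al. (2024).

**Algorithm 1 (changing links).** Set $n=\lceil\Psi\sqrt\ell\rceil$, $\epsilon=C_0n/T$ and $r=76\sqrt{dV/n}$.

1. Explore for $n$ rounds and compute $\hat u$.
2. Take a smallest $3\rho r$-net of the ball of radius $r$ in the tangent space at $\hat u$. Map it to the sphere by the exponential map, and call the image $\mathcal A_{n+1}$.
3. In round $t>n$, play a uniform element of $\mathcal A_t$. Let $L_t(a)$ be the sum of the feedback received from $a$ in rounds $n+1,\dots,t$, and put
$$\nu_t=\sum_{n<i\le t}\frac1{|\mathcal A_i|},\qquad B_t=6\epsilon\nu_t+2V+\frac{5\ell}\epsilon .$$
Form $\mathcal A_{t+1}$ by removing each $a$ with $L_t(a)>\min_{a'\in\mathcal A_t}L_t(a')+B_t$.

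The second algorithm locates a random level set of the loss and takes its center.

**Algorithm 2 (fixed link).** Set $\delta=\sqrt{\Upsilon/T}$, $b=\Upsilon^2/(TV)$ and $m=\lceil C_1\ell V/\delta^2\rceil$.

1. Explore for $\lceil C_1d^2\ell V/b\rceil$ rounds. Complete $\hat u$ to an orthonormal basis $\hat u,e_1,\dots,e_k$.
2. Play $\hat u$ for $m$ rounds, and let $y_0$ be the average feedback.
3. Repeat the following $2\lceil C_1\ell\rceil+1$ times.
   - Draw $y$ uniformly from $[y_0+2b,\,y_0+3b]$.
   - To *test* a point, play it up to $m$ times. Answer "high" as soon as $\sum(c_t-y_0)\ge8mb$. If this never happens, answer "high" when the average feedback exceeds $y$, and "low" otherwise.
   - For each $i$ and each sign, bisect the arc $\cos\alpha\,\hat u\pm\sin\alpha\,e_i$, $\alpha\in[0,\pi]$, treating $0$ as low and $\pi$ as high. Stop at width at most $\delta$, and let $\alpha_\pm$ be the low endpoint.
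   - Record $\hat\beta_i=(\alpha_+-\alpha_-)/2$.
4. Let $\tilde\beta_i$ be the median of the recorded values, clipped to $[-1,1]$. Play the normalization of $\hat u+\sum_i\tan(\tilde\beta_i)e_i$ until the end.

### The Main Results

Let $\mathcal R(d,T,V)$ be the minimax expected regret. Let $\mathcal R^{\rm fix}(d,T,V)$ be its value when all $f_t$ equal one unknown $f\in\mathcal F$.

#### Regret Bounds for Changing Links

**Theorem 1.** *For all $d,T\ge2$ and $1\le V\le T$,*
$$\frac{c\,\Psi}{\sqrt{1+\log(T/\Psi)}}\le\mathcal R(d,T,V)\le C\min\Big\{\Psi\sqrt\ell,\ \sqrt{dT(d+V)}\Big\}.$$
*The lower bound holds with links drawn i.i.d. before the game.*

The theorem has three consequences.

- If $d\ge\log T$, then $\rho\ge e^{-1/2}$. Hence, for fixed $s>0$, no algorithm has regret $\widetilde O(\mathrm{poly}(d)T^{2/3-s})$ at $V=T^{1/3}$. Likewise, none has regret $\widetilde O(\mathrm{poly}(d)T^{2/3})$ at $V=T^{1/3+s}$.
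- For fixed $d$ and $V=T^{1/3}$, the rate is $\widetilde\Theta(T^{(2d+1)/(3d+3)})$.
- Along any sequence of parameters, $\mathcal R=o(T)$ if and only if $d(d+V)=o(T)$. This is the exact condition for uniform Hannan consistency in this model.

#### Regret Bounds for Unknown Variation

**Theorem 2.** *(a) For every $V\ge0$, the algorithm of Zhang et al. (2015) with exploration rate $\eta\in(0,1]$ satisfies*
$$\mathrm E[\text{regret}]\le C\Big(\eta T+\frac{d(d+V)\ell}{\eta}\Big).$$
*(b) Let $d\ge\log T$ and $1\le R_0\le cT$. Suppose an algorithm has expected regret at most $R_0$ against every adversary with budget zero. Then for each $V\ge8$, some adversary with budget $V$ forces*
$$\mathrm E[\text{regret}]\ge c\min\Big\{\frac T{\ell^2},\ \frac{dTV}{R_0\ell}\Big\}.$$

With the original choice $\eta=T^{-1/3}$, part (a) gives $\widetilde O(\mathrm{poly}(d)T^{2/3})$ for $V\le T^{1/3}$. Part (b), with $R_0$ of order $\eta T$, shows that the term $dV/\eta$ is necessary up to logarithmic factors until the regret becomes nearly linear.

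#### Regret Bounds for a Fixed Link

**Theorem 3.** *For all $d,T\ge2$ and $1\le V\le T$, we have $\mathcal R^{\rm fix}(d,T,V)\le Cd^2\ell^3\Upsilon$. If $d\ge\log T$, then $\mathcal R^{\rm fix}(d,T,V)\ge c\Upsilon/\ell^4$, even when the link is revealed to the learner.*

Fixed and changing links receive the same rate in Zhang et al. (2015). Against a reactive adversary, they differ polynomially.

## Analysis

Write $h_t(x)=f_t(u_t^\top x)-f_t(1)\in[0,2]$ and $\xi_t=c_t-f_t(u_t^\top x_t)$. For unit vectors $x$ and $u$,
$$h_t(x)\le1-u_t^\top x=\tfrac12\|x-u_t\|^2\le\|x-u\|^2+\|u_t-u\|^2.\tag{1}$$
Consequently, for every unit vector $u$,
$$\sum_th_t(x_t)-\frac12\sum_t\|u_t-u\|^2\le\text{regret}\le\sum_th_t(x_t).\tag{2}$$
In the upper bounds, $u$ denotes the normalization of $\bar u_T$, or any unit vector if $\bar u_T=0$. It satisfies
$$\sum_t\|u_t-u\|^2=2T(1-\|\bar u_T\|)\le2T(1-\|\bar u_T\|^2)=2V_T\le2V.\tag{3}$$
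Finally, put $N=\rho^{-k}\in[1,T]$ and $\Phi=\rho\sqrt{dTV}$. We have $\rho^d\ge\sqrt{V/T}$ and $\rho^{d+1}\ge1/V$, with equality in at least one. Therefore
$$\Phi=\sqrt d\,\max\{NV,\sqrt{NT}\}.\tag{4}$$

### Proof of Theorem 1: Upper Bounds

**Lemma 1.** *Let $V\ge1$. Suppose the learner explores independently with probability $\eta$ in each of the first $t$ rounds, and put $n=\eta t$. The resulting estimate satisfies*
$$\|\hat u-u\|\le48\sqrt{dV/n}+\zeta,$$
*where $\zeta\ge0$ and $\mathrm E\zeta^2\le Cd^2/n$. If $\eta=1$, then also $\zeta^2\le Cd^2\ell/n$ with probability at least $1-1/T$.*

By (1)–(3) and Lemma 1, exploring for $n$ rounds and then playing $\hat u$ has expected regret at most $2n+CTd(d+V)/n+2V$. Taking $n=\lceil\sqrt{dT(d+V)}\rceil$ gives the second upper bound. If this $n$ exceeds $T$, that bound is trivial.

Now consider Algorithm 1. We may assume $\epsilon\le1/3$, since otherwise $2T=O(n)$. Then $\Psi=d\sqrt T+\Phi$.

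A volume comparison shows that the net has at most $N$ points. The exponential map of the sphere is 1-Lipschitz. So with probability at least $1-1/T$, some $a^*\in\mathcal A_{n+1}$ satisfies
$$\|a^*-u\|^2\le\big(3\rho r+\tfrac\pi2\zeta\big)^2\le\frac{C(\rho^2dV+d^2\ell)}n\le\epsilon.$$

Let $H_t(a)=\sum_{n<i\le t}\mathbf 1\{x_i=a\}h_i(a)$, and let $n_t(a)$ count these plays. While $a$ is active,
$$L_t(a)=H_t(a)+\sum_{n<i\le t}\frac{f_i(1)}{|\mathcal A_i|}+Q_t(a),$$
where $Q_t(a)$ has increments $(\mathbf 1\{x_i=a\}-|\mathcal A_i|^{-1})f_i(1)+\mathbf 1\{x_i=a\}\xi_i$. Since $f_i$ is chosen before $x_i$, these are martingale differences. They are bounded by 3 and have conditional variance at most $2/|\mathcal A_i|$.

Thus $\exp(\pm\epsilon Q_t(a)-2\epsilon^2\nu_t)$ and $\exp(n_t(a)-2\nu_t)$, stopped when $a$ is removed, are supermartingales. By Ville's inequality, with probability at least $1-3Ne^{-2\ell}\ge1-1/T$, every active $a$ always satisfies
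$$|Q_t(a)|\le2\epsilon\nu_t+2\ell/\epsilon,\qquad n_t(a)\le2\nu_t+2\ell.$$

On these events, (1) and (3) give $H_t(a^*)\le\epsilon n_t(a^*)+2V$. Hence
$$H_t(a^*)+|Q_t(a^*)|+|Q_t(a)|\le B_t$$
for every active $a$. It follows that $a^*$ is never removed, and that any $a$ surviving round $t$ has $H_t(a)\le2B_t$.

Let $t_a$ be the last round in which $a$ is active. Then $\sum_a\nu_{t_a}\le T$, so by (4),
$$\sum_{t>n}h_t(x_t)\le\sum_a(2B_{t_a}+2)\le C(\epsilon T+NV+N\ell/\epsilon)\le Cn.$$
Exploration adds at most $2n$, and the failure events add at most 4 in expectation. ∎

### Proof of Theorem 1: Lower Bound

The term $d\sqrt T$ comes from a standard bound (Rusmevichientong and Tsitsiklis 2010; Rajaraman et al. 2023). We include a proof for bounded feedback.

**Lemma 2.** *With the known link $f(z)=-z/2$ and a constant target, the minimax regret is at least $c\min\{T,d\sqrt T\}$.*

**The hard instances.** All remaining lower bounds use parameters satisfying
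$$0<\epsilon\le\tfrac14,\qquad\Lambda>8,\qquad0<\delta\le\tfrac1{4\Lambda}.\tag{5}$$
Fix a unit vector $e_0$. Draw $\theta$ uniformly from the cube $[-\delta/\sqrt k,\delta/\sqrt k]^k$ in $e_0^\perp$, and set
$$u=\sqrt{1-\|\theta\|^2}\,e_0+\theta.$$
The support $K$ of $u$ has diameter at most $3\delta$. Also $\mathrm Eu=\mu e_0$ with $\mu\in[1/2,1]$. Call $x$ a *hit* if $u^\top x>1-\epsilon$.

**Lemma 3.** *Fix $x$ with $\|x\|\le1$.*

*(a) The point $x$ is a hit with probability at most $p:=(3\sqrt\epsilon/\delta)^k$.*

*(b) Let $u'$ be a unit vector nearest to $u$ subject to $u'^\top x=\mu e_0^\top x$. Then $\mathrm E\|u'-u\|^2\le4\delta^2/d$.*

Let $\kappa$ be the minimum of $1/4$ and an exponential variable of rate $\Lambda$. Define
$$f^\kappa(z)=(\kappa-z)_++\min\{1-z,\epsilon\}-\tfrac34,\qquad g(z)=\mathrm E(\kappa-z)_+ .$$
The two sloped parts of $f^\kappa$ are disjoint, and $|f^\kappa|\le3/4$. Its slope is $-1$ on $[-1,0]$, so $\gamma(f^\kappa)\ge1/(2d)$. Thus $f^\kappa\in\mathcal F$.

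The random kink ensures that the link is rarely sloped where the expected loss is small. For every $s$,
$$\Pr(\kappa>s-1/\Lambda)\le8\Lambda g(s)+3e^{-\Lambda/8}.\tag{6}$$
Indeed, for $s>1/8$ the left side is at most $e^{1-\Lambda/8}$. For $s\le1/8$, we have
$$\Lambda g(s)\ge\Pr(\kappa>s+1/\Lambda)\ge e^{-2}\Pr(\kappa>s-1/\Lambda).$$

**A general reduction.** A *rule* draws a link $f\in\mathcal F$ independently of $(u,x)$, with $|f|\le3/4$ and $f(1)=-3/4$. It then draws a unit target $u'$ depending on $(f,u,x)$. Its mean excess loss and mean cost, given $u$ and $x$, are
$$m_u(x)=\mathrm E f(u'^\top x)+\tfrac34,\qquad q_u(x)=\mathrm E\|u'-u\|^2.$$
A *decoy* is a function $m_0$ from the ball to $[\epsilon,3/2]$ that does not depend on $u$. Under the law $P_0$, the learner receives $\pm1$ feedback with mean $m_0(x_t)-3/4$, independently of $u$.

Put $R=\epsilon T$. Let $\tau\le T$ be the first round with $\sum_{t\le\tau}m_0(x_t)\ge R$. For $W>0$, define
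$$\chi(x)=\mathrm E_u\Big[\frac{q_u(x)}W+\big(m_u(x)-m_0(x)\big)^2+\frac{(m_0(x)-m_u(x))_+}R\Big].$$

**Lemma 4.** *Let $4\le W\le\min\{V/2,R/8\}$. If a learner satisfies $\mathrm E_0\sum_{t\le\tau}\chi(x_t)\le1/100$, then an adversary with budget $V$ and i.i.d. links from the rule forces expected regret at least $R/8$. The condition holds for every learner if $R\chi(x)/m_0(x)\le1/200$ for all $x$.*

**The rule for changing links.** Let $s(x)=\mu e_0^\top x$ and $m_0(x)=g(s(x))+\epsilon$. Note that $|u^\top x-s(x)|\le3\delta$. Draw $f^\kappa$ and choose the target as follows.

- If $\kappa>s(x)-3\delta$, use the vector $u'$ of Lemma 3(b). By (5), this case cannot occur at a hit.
- Otherwise, if $x$ is not a hit, use $u$.
- At a hit, the *hiding* variant uses a nearest unit vector $u'$ with $u'^\top x=1-\epsilon$. The *passive* variant uses $u$.

Hiding rotates $u$ by at most $\arccos(1-\epsilon)$, so it costs at most $2\epsilon$.

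The excess loss equals $(\kappa-s(x))_++\epsilon$ in every case except a passive hit, where it is smaller by at most $\epsilon$. So $m_u=m_0$ for the hiding variant, and $0\le m_0-m_u\le\epsilon\mathbf 1\{\text{hit}\}$ for the passive one. Lemma 3 and (6) give
$$\chi(x)\le\frac{4\delta^2}{dW}\Big(8\Lambda g(s(x))+3e^{-\Lambda/8}\Big)+\begin{cases}2\epsilon p/W&\text{(hiding)},\\ p(\epsilon^2+\epsilon/R)&\text{(passive)}.\end{cases}\tag{7}$$

**Choice of parameters.** If $T<d$, Lemma 2 proves the theorem. If $V>T/d\ge1$, we reduce $V$ to $T/d$, for which $\Phi\ge d^{-1/(2d)}T\ge T/2$. So assume $V\le T/d$.

Put $\beta=\Phi/T\le1$ and $\lambda=1+\log(1/\beta)$. In view of Lemma 2, it suffices to prove the bound $c\Phi/\sqrt\lambda$. With $A=10^4$ and a small absolute constant $a$, set
$$\epsilon=\frac{a\beta}{\sqrt\lambda},\qquad\Lambda=8\log\frac1\epsilon,\qquad\delta=\frac{3A\sqrt\epsilon}\rho,\qquad W=\frac{aV}8.$$
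Then $p=A^{-k}/N$. If $W<4$, then $V$ is bounded by a constant and Lemma 2 suffices. Otherwise we check three conditions.

*First, (5) holds.* Since $\beta\le\sqrt d\,\rho^{d+1}$, we have $\rho^2\ge\epsilon^{2/3}/2$. Hence $\delta^2\le18A^2\epsilon^{1/3}$. As $\epsilon\le a$, this gives (5) for small $a$.

*Second, $W\le R/8$.* Since $\rho\ge(V/T)^{1/4}$, we have $(\Phi/V)^2\ge2\sqrt{T/V}$. In particular $\beta\ge V/T$, so
$$\lambda\le1+\log(T/V)\le(\Phi/V)^2.$$
Thus $R=a\Phi/\sqrt\lambda\ge aV$.

*Third, $R\chi/m_0\le1/200$.* We have $e^{-\Lambda/8}=\epsilon$ and $\Lambda\le16\lambda\log(e/a)$. So for small $a$, the first term of (7) contributes at most
$$\frac{32\Lambda\delta^2R}{dW}=\frac{2304A^2a\Lambda}\lambda\le\frac1{400}.$$
For the second term, use the two cases of (4).

- If $\Phi=\sqrt dNV$, the hiding variant contributes at most $2pR/W\le16\sqrt dA^{-k}\le1/400$.
- If $\Phi=\sqrt{dNT}$, the passive variant contributes at most $p(\epsilon R+1)\le(d+1)A^{-k}\le1/400$.

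Lemma 4 now gives regret at least $a\Phi/(8\sqrt\lambda)$. ∎

### Proof of Lemma 1

If $n<dV$, take $\zeta=0$. Assume $n\ge dV$.

Let $Z_i$ indicate exploration, and write $\gamma_i=\gamma(f_i)$. The target $u_i$ may depend on $v_i$, so we center each term at the previous target. Fix any unit vector $u_0$. By the definition of $V_T$ and (3), both $\sum_i\|u_i-u_{i-1}\|^2$ and $\sum_i\|u_{i-1}-u\|^2$ are at most $8V$.

Put $\Delta_i=f_i(u_i^\top v_i)-f_i(u_{i-1}^\top v_i)$. Then
$$w=\eta\sum_i\gamma_i\,u+M+\eta\sum_i\gamma_i(u_{i-1}-u)-\sum_iZ_i\Delta_iv_i,\tag{8}$$
where
$$M=-\sum_i\Big[Z_i\big(f_i(u_{i-1}^\top v_i)+\xi_i\big)v_i+\eta\gamma_iu_{i-1}\Big].$$
By rotation invariance, $\mathrm E_v[f(u^\top v)v]=-\gamma(f)u$ for every unit $u$ (Zhang et al. 2015, Proposition 1). Thus $M$ is a sum of martingale differences of norm at most 4, and $\mathrm E\|M\|^2\le9n$.

The third term of (8) has norm at most $(\eta/d)\sqrt{8tV}\le\sqrt{8Vn/d}$.

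For the last term, let $F$ be the Frobenius norm of $\sum_i(Z_iv_iv_i^\top-\eta I/d)$. The summands are martingale differences of norm at most 2, and $\mathrm EF^2\le n$. Since $\sum_i\Delta_i^2\le8V$ and $n\ge dV$,
$$\Big\|\sum_iZ_i\Delta_iv_i\Big\|\le\sqrt{8V(n/d+F)}\le\sqrt{8Vn/d}+\sqrt2F.$$

For every $s>0$ we have $\|\hat u-u\|\le2\|w-su\|/s$. Taking $s=\eta\sum_i\gamma_i\ge n/(4d)$ proves the first claim with $\zeta=8d(\|M\|+\sqrt2F)/n$.

The second claim follows by applying to $M$ and $F$ the inequality of Pinelis (1994). It states that a sum of $n$ Hilbert-valued martingale differences, each of norm at most $D$, has norm at least $y$ with probability at most $2\exp(-y^2/(2nD^2))$. ∎

*Remark.* If $u_i$ is chosen without seeing $x_i$, we may center at $u_i$ itself. The last term of (8) then disappears, leaving $\mathrm E\|\hat u-u\|^2\le C(V/t+d^2/(\eta t))$. With $\eta=\min\{1,d/\sqrt T\}$, the original algorithm has regret $O((d\sqrt T+V)\ell)$. This is the first row of the table.

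### Proof of Lemma 2

Put $\sigma^2=\min\{1/k,1/(4\sqrt T)\}$. In an orthonormal basis, let $u=\sqrt{1-k\sigma^2}\,e_0+\sigma\sum_{i=1}^ks_ie_i$ with independent uniform signs $s_i$. Use $\pm1$ feedback. The expected regret is at least $S/4$, where $S=\mathrm E\sum_t\|x_t-u\|^2$.

For $\pm1$ variables with means $y$ and $y'$,
$$\mathrm{KL}\le\frac{(y-y')^2}{1-y'^2}.\tag{9}$$
Suppose $S\le k\sigma^2T/4$. Flipping $s_i$ changes the mean feedback by $\sigma|e_i^\top x_t|$. Averaged over $i$ and the signs, the divergence between the two transcripts is therefore at most
$$\frac{4\sigma^2}{3k}(2S+2k\sigma^2T)\le\frac{10}3\sigma^4T\le\frac5{24}.$$
By Pinsker's inequality, the average total variation distance is below $1/3$. So the sign of $e_i^\top x_t$ differs from $s_i$ with average probability at least $1/3$. This gives $S\ge k\sigma^2T/3$, a contradiction. Hence the regret is at least $k\sigma^2T/16$. ∎

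### Proof of Lemma 3

(a) A hit implies $\|x-u\|^2<2\epsilon$, which confines $\theta$ to a $k$-dimensional ball of radius $\sqrt{2\epsilon}$. This ball has volume at most $(4\pi e\epsilon/k)^{k/2}$. Divide by the volume $(2\delta/\sqrt k)^k$ of the cube and use $\sqrt{\pi e}<3$.

(b) The case $x=0$ is trivial. Otherwise let $X=\angle(u,x)$ and $\psi=\arccos(\mathrm E\cos X)$. The constraint says that $\angle(u',x)=\psi$. Rotating in a plane containing $u$ and $x$ shows that $\|u'-u\|\le|X-\psi|$.

As a function of $\theta$, the angle $X$ is $\sqrt{4/3}$-Lipschitz. The Poincaré inequality on a cube of side $D$ states that $\mathrm{Var}X\le(D/\pi)^2\mathrm E\|\nabla X\|^2$. Hence
$$\mathrm{Var}X\le\frac{16\delta^2}{3\pi^2k}.$$
Taylor's theorem gives $|\cos\psi-\cos\mathrm EX|\le\mathrm{Var}X/2$. For $y,y'\in[0,\pi]$, we also have
$$|\cos y-\cos y'|\ge2\sin^2\frac{y-y'}2\ge\frac{2(y-y')^2}{\pi^2}.$$
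Thus $(\psi-\mathrm EX)^2\le\pi^2\mathrm{Var}X/4$, and
$$\mathrm E(X-\psi)^2\le(1+\pi^2/4)\mathrm{Var}X\le2\delta^2/k\le4\delta^2/d.\qquad∎$$

### Proof of Lemma 4

Let $P_1$ be the law when the rule is used in every round, with fresh randomness and $\pm1$ feedback. Given $u$ and the learner's history, the feedback has mean $m_u(x_t)-3/4$.

Compare $P_0$ and $P_1$ on the variables consisting of $u$, the learner's randomness, and $c_1,\dots,c_\tau$. By the chain rule and (9), $\mathrm{KL}(P_0\|P_1)\le16/700$. Their total variation distance is therefore at most $0.11$.

Consider the event
$$\mathcal E=\Big\{\sum_{t\le\tau}q_u(x_t)\le\frac W{10},\quad\sum_{t\le\tau}m_u(x_t)\ge\frac R2\Big\}.$$
Markov's inequality gives $P_0(\mathcal E^c)\le0.1+0.02$. Hence $P_1(\mathcal E)\ge0.77$.

Under $P_1$, the variable
$$\sum_t\|u_t-u\|^2\,\mathbf 1\Big\{\sum_{i\le t}q_u(x_i)\le W/10\Big\}$$
has mean at most $W/10$. So with probability at least $0.67$, both $\mathcal E$ and $\sum_{t\le\tau}\|u_t-u\|^2\le W$ hold.

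The actual adversary follows the rule in round $t$ if $\sum_{i<t}\|u_i-u\|^2\le W$. Otherwise it draws the link as before and sets $u_t=u$. Thus
$$V_T\le\sum_t\|u_t-u\|^2\le W+4\le2W\le V.$$
This game agrees with $P_1$ until the rule is abandoned. Since $h_t$ and $m_u$ are non-negative,
$$\mathrm E\sum_th_t(x_t)\ge\mathrm E\sum_t\mathbf 1\{\text{rule followed in round }t\}\,m_u(x_t)\ge R/4.$$
By (2), the expected regret is at least $R/4-W\ge R/8$.

The last assertion follows from $\sum_{t\le\tau}m_0(x_t)\le R+3/2\le2R$. ∎

### Proof of Theorem 2

(a) We may assume $V\ge1$. By (1)–(3) and Lemma 1,
$$\mathrm E[\text{regret}]\le2\eta T+2V+4+\sum_{t=1}^{T-1}\frac{Cd(d+V)}{\eta t},$$
which gives the claim.

(b) Use the passive variant with $\epsilon=a\min\{\ell^{-2},dV/(R_0\ell)\}$ and
$$\Lambda=8\ell,\qquad\delta=3A\sqrt\epsilon,\qquad W=\min\{V/2,R/8\}.\tag{10}$$
Here and in the next proof, $C$ does not depend on the small constant $a$. Condition (5) holds for small $a$. If $R<32$, Lemma 2 suffices, so assume $W\ge4$.

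Since $d\ge\log T$, we have $p=A^{-k}\le\min\{10^{-4},T^{-4}\}$. Therefore
$$p\le10^{-3}/T.\tag{11}$$

The law $P_0$ is itself an instance with zero variation. Its target is $e_0$, and its link is $g(\mu z)+\epsilon-3/4$, whose signal parameter is at least $\mu/(2d)\ge1/(4d)$. Its regret is $\sum_tg(s(x_t))$, so this sum has expectation at most $R_0$.

By (7), (11) and $\ell\le2d$,
$$\mathrm E_0\sum_{t\le T}\chi(x_t)\le\frac{C\epsilon\ell R_0}d\Big(\frac1V+\frac1{\epsilon T}\Big)+0.002\le C\Big(a+\frac{R_0}T\Big)+0.002.$$
This is at most $1/100$ when $a$ and $R_0/T$ are small. Lemma 4 gives regret at least $\epsilon T/8$. ∎

### Proof of Theorem 3: Lower Bound

Let $R=\epsilon T=a\Upsilon/\ell^4$, and use the parameters (10). Since $\Upsilon\le T$, we have $\Lambda^2\delta\le C\sqrt a$, so (5) holds. The bound (11) holds as before. If $V<8$ or $R<32$, Lemma 2 suffices. Otherwise $W\ge4$ and $e^{-\Lambda/8}\le\epsilon$.

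Use the single link
$$f(z)=\mathrm Ef^\kappa(z)=g(z)+\min\{1-z,\epsilon\}-\tfrac34.$$
This time put $s(x)=\min_{v\in K}v^\top x$ and $m_0(x)=g(s(x))+\epsilon$. Since $p<1$, we always have $s(x)\le1-\epsilon$. By (6),
$$0\le D:=g(s(x))-g(u^\top x)\le3\delta\Pr(\kappa>s(x))\le24\Lambda\delta\,m_0(x).$$

Fix a threshold $b$. When $m_0(x)\ge b$, the rule plays a minimizer $v\in K$ in the definition of $s(x)$. Then $m_u(x)=m_0(x)$ and $q_u(x)\le9\delta^2m_0(x)/b$. When $m_0(x)<b$, the rule depends on the size of $V$.

**Case $V\le T^{2/5}$.** Here $\Upsilon=T^{1/2}V^{1/4}\le T^{3/5}$. Take $b=1/(\Lambda\sqrt W)$. Below the threshold, play $u$ and let the noise conceal the discrepancy.

Then $0\le m_0-m_u\le D+\epsilon\mathbf 1\{\text{hit}\}$ and $D^2\le(24\Lambda\delta)^2b\,m_0$. With (11), for all $x$,
$$\frac{R\chi}{m_0}\le\frac{C\Lambda\delta^2R}{\sqrt W}+24\Lambda\delta+0.003.$$
The square of the first term is at most
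$$C\ell^2\Big(\frac{R^4}{T^2V}+\frac{R^3}{T^2}\Big)\le Ca^3.$$

**Case $V>T^{2/5}$.** Here $\Upsilon=T^{1/3}V^{2/3}$. Take $b=\delta$. Below the threshold, we remove the discrepancy by an occasional large move.

Since $g(0)\ge1/(2\Lambda)\ge2\delta$, any $x$ below the threshold is nonzero. Play $-x/\|x\|$ with probability
$$\omega=\frac D{g(-\|x\|)-g(u^\top x)}\le\min\{1,4\Lambda D\},$$
and play $u$ otherwise. Then $\mathrm Eg(u'^\top x)=g(s(x))$, so $0\le m_0-m_u\le\epsilon\mathbf 1\{\text{hit}\}$. The cost is $q_u\le4\omega\le C\Lambda^2\delta m_0$. Hence, for all $x$,
$$\frac{R\chi}{m_0}\le\frac{C\Lambda^2\delta R}W+0.003\le C\ell^2\Big(\frac{R^{3/2}}{T^{1/2}V}+\sqrt\epsilon\Big)+0.003\le C\sqrt a+0.003.$$

In both cases $R\chi/m_0\le1/200$ for small $a$, and Lemma 4 completes the proof. ∎

### Proof of Theorem 3: Upper Bound

Here $\delta,b,m$ are the parameters of Algorithm 2. The definition of $\Upsilon$ gives
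$$\delta\le b,\qquad b^2V\ge1,\qquad V/b\le\Upsilon,\qquad bV/\delta^2=\Upsilon.\tag{12}$$
If $b>1/(20\sqrt d)$, then $\sqrt{TV}\le5d^{1/4}\Upsilon$ and Theorem 1 suffices. So assume $b\le1/(20\sqrt d)$.

Let $G(\phi)=f(\cos\phi)-f(1)$ on $[0,\pi]$, extended by constants outside. This function is non-decreasing and 1-Lipschitz. Since $\gamma(f)\le G(\pi)\mathrm E|z|/2\le G(\pi)/(2\sqrt d)$, we have $G(\pi)\ge10b$.

By (3), $\sum_t\angle(u_t,u)^2\le5V\le m\delta^2$. By (12), Lemma 1 and Azuma's inequality, both of the following hold with probability at least $1-2/T$:

- $\angle(\hat u,u)\le\delta_0:=\sqrt b/4$;
- $|\sum\xi_t|\le mb\delta$ over every interval of at most $m$ rounds.

We work on this event. By (1), $|y_0-f(1)|\le\delta_0^2+\delta^2+b\delta\le b$. Hence $y':=y-f(1)\in[b,4b]$.

Choose $\phi^*\in[0,\pi]$ with $G(\phi^*)=y'$. Since $f$ is 1-Lipschitz, both $1-\cos\phi^*$ and $1+\cos\phi^*$ are at least $b$. One of them is at least 1, so
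$$\sin\phi^*\ge\sqrt b=4\delta_0.\tag{13}$$

**Where a test can err.** Let $G^+(\phi)$ and $G^-(\phi)$ be the supremum and infimum of $\mathrm EG(\phi+\sigma)$ over random variables with $\mathrm E\sigma^2\le\delta^2$. Both functions are non-decreasing, continuous, and within $\delta$ of $G$. Thus
$$I=\{\phi\in[0,\pi]:G^-(\phi)-b\delta\le y'\le G^+(\phi)+b\delta\}$$
is an interval containing $\phi^*$.

Consider a test of a point at angle $\phi$ from $u$.

- If the test stops by reaching $8mb$, then $6mb\le\sum h_t\le m(G(\phi)+\delta)$. So $G(\phi)\ge5b$ and $\phi>\phi^*$.
- Otherwise, the average feedback minus $f(1)$ lies in $[G^-(\phi)-b\delta,\,G^+(\phi)+b\delta]$.

Therefore "high" implies $\phi\ge\min I$, and "low" implies $\phi\le\max I$. By (13), this also holds for the initial endpoints of each bisection. So every returned point has angle from $u$ within $\delta_1:=|I|+\delta$ of $\phi^*$.

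**A random level makes $I$ short.** Let $[0,\phi_0]$ be the set of angles with $G\le6b$. It contains $I$. Averaging over $y$ gives
$$\mathrm E_y|I|\le\frac1b\int_0^{\phi_0}(G^+-G^-+2b\delta)\,d\phi.$$
Put $J=\lceil\log_2(\pi/\delta)\rceil=O(\ell)$. Splitting $\sigma$ into dyadic ranges and applying Chebyshev's inequality yields
$$G^+(\phi)-G^-(\phi)\le\sum_{j=0}^J4^{1-j}\big[G(\phi+2^j\delta)-G(\phi-2^j\delta)\big].$$
For every $s>0$,
$$\int_0^{\phi_0}[G(\phi+s)-G(\phi-s)]\,d\phi\le\int_{\phi_0-s}^{\phi_0+s}G\le2s(6b+s).$$
Combining these bounds,
$$\mathrm E_y|I|\le96\delta+8(J+1)\delta^2/b+2\pi\delta\le C\ell\delta.$$

The interval $I$ depends only on $f$ and $y$, and the levels are independent given $y_0$. By Markov's and Hoeffding's inequalities, more than half of the repetitions have $\delta_1\le C\ell\delta$, except with probability $1/T$.

**Recovering the center.** Write $(u^\top\hat u,\,u^\top e_i)=r_i(\cos\beta_i,\sin\beta_i)$, where $|\beta_i|\le\delta_0$ and $r_i\ge0.99$. Let $\phi_\pm$ be the angles between $u$ and the two returned points. Then
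$$\cos\phi_\pm=r_i\cos(\alpha_\pm\mp\beta_i),\qquad|\alpha_\pm-\phi_\pm|\le\delta_0.$$

We claim that $|\hat\beta_i-\beta_i|\le3\delta_1$. The triangle inequality gives $|\hat\beta_i-\beta_i|\le2\delta_0+\delta_1$, which settles the case $\delta_1\ge\delta_0$.

Otherwise, let $\bar\alpha$ and $\bar\phi$ be the averages of $\alpha_\pm$ and $\phi_\pm$. Subtracting the two cosine identities gives
$$r_i\sin\bar\alpha\,\sin(\hat\beta_i-\beta_i)=\sin\bar\phi\,\sin\frac{\phi_+-\phi_-}2.$$
By (13), $\sin\bar\alpha\ge2\delta_0$, so $\sin\bar\phi\le\frac32\sin\bar\alpha$. Hence $|\sin(\hat\beta_i-\beta_i)|\le1.6\,\delta_1$. As $|\hat\beta_i-\beta_i|\le3\delta_0<\pi/2$, the claim follows.

Every median is therefore within $C\ell\delta$ of $\beta_i$. Since $u$ is a positive multiple of $\hat u+\sum_i\tan(\beta_i)e_i$, the final action has squared distance at most $Cd\ell^2\delta^2$ from $u$.

**Total regret.** We bound $\sum_th_t(x_t)$ using (12).

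- Steps 1 and 2 cost $O(d^2\ell\Upsilon)$.
- Step 3 makes $O(d\ell^2)$ tests. By the stopping rule, each costs at most $10mb+2=O(\ell\Upsilon)$.
- Step 4 costs at most $Cd\ell^2\delta^2T+2V=O(d\ell^2\Upsilon)$, by (1) and (3).

The failure events add $O(1)$ in expectation. These bounds remain valid if the horizon interrupts a step. ∎

## Conclusion and Future Work

For links with signal parameter of order $1/d$, the $T^{2/3}$ guarantee of Zhang et al. (2015) survives against an adversary that sees the action. Against that adversary, both the rate and the variation threshold $T^{1/3}$ are optimal among bounds polynomial in $d$. Fixing the link lowers the optimal exponent at this threshold to $7/12$.

Three questions remain open: the logarithmic gap in Theorem 1, the exact dependence on $d$ for a fixed link (including the exponent in constant dimension), and the optimal dependence on $\gamma$ when it is much smaller than $1/d$.
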